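# MIMO MAC-BC Duality with Linear Feedback: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belhadj Amor, Steinberg, and Wigger proved that, with perfect feedback and linear-feedback coding, the multi-antenna Gaussian broadcast channel (BC) and multi-access channel (MAC) achieve the same rates. Here the channel matrices are transposes of each other, the messages are independent, the noises are independent and white, and both channels have the same total power constraint. We give a short proof for any number of users and antennas. It uses neither the duality without feedback, nor dirty-paper coding, nor any random-coding theorem. Beyond the basic properties of information measures, it needs only the entropy power inequality. The main step uses the feedback to pack each message into a vanishing fraction of the signal dimensions. One pair of matrices then gives an explicit code for both channels, decoded by rounding.

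We also recover the duality when only some users have feedback. For this extension alone we invoke two standard coding theorems.

## I. Introduction

Feedback can increase the rates achievable over Gaussian multi-user channels, and the classical schemes that realize this gain process the feedback linearly. For the two-user scalar MAC, Ozarow [2] showed that such a scheme achieves capacity. Linear-feedback schemes for the BC were given by Ozarow and Leung [3], Elia [4], and Ardestanizadeh *et al.* [5], among others.

Belhadj Amor, Steinberg, and Wigger [1, Theorem 1] connected the two problems. They showed that a two-user MIMO Gaussian BC and its *dual* MAC, whose channel matrices are the transposed ones, have the same linear-feedback capacity region under the same total power constraint.

Their proof derives a multi-letter expression for each region by means of inner and outer codes. It whitens the resulting block channels and then applies the MAC-BC duality without feedback. That duality itself rests on four results:

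- the MAC coding theorem;
- dirty-paper coding [6];
- the covariance transformation of [7];
- the MIMO BC converse of Weingarten, Steinberg, and Shamai [8].

The converse has other proofs [9], [10], and Shen and Yu [11] recently simplified the transformation.

The proof in this paper invokes none of these four results. We compare both channels with a single family of *Gaussian schemes* for the MAC, in two steps.

1. No linear-feedback code for either channel outperforms the Gaussian schemes. For the BC this is one telescoping sum of entropy power inequalities.
2. Every Gaussian scheme yields explicit codes for both channels. The messages are grid points, and the receivers round a linear function of their outputs.

Several ideas are borrowed. Matching the two feedback loops by transposition and time reversal is due to [1]. In Step 1, the construction of a degraded BC from the optimality conditions of the dual MAC follows Mohseni and Cioffi [9], who build on [8] and on Bergmans [12]. We carry it out in full, in a form that needs no knowledge of the optimal BC inputs. Step 2 iterates the refinement of Schalkwijk and Kailath [13]. For a single user, such refinement is known to replace dirty-paper coding [14], and to make an outer code unnecessary under noise with a rational spectrum [15], [16]. Its use to reduce the dimension of one user after another (Lemma 1), and thereby to prove the duality, appears to be new.

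Section II fixes the notation, and Sections III and IV describe the two channels. Section V states the main results, and Section VI the extension to partial feedback. The proofs are in Section VII.

## II. Notation and Preliminaries

Logarithms are natural and rates are in nats. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We abbreviate $M_{>k}=(M_{k+1},\dots,M_K)$, and similarly $M_{\ge k}$ and $M_{<k}$.

Fix $K$ users and arbitrary real $\nu_k\times\kappa$ matrices $H_1,\dots,H_K$. For a blocklength $n$, let $G_k=I_n\otimes H_k$, and let $G$ be the matrix obtained by stacking $G_1,\dots,G_K$. The operator norm $\gamma$ of $G$ does not depend on $n$.

A *feedback matrix* $C$ is a stack of matrices $C_1,\dots,C_K$, where $C_k$ is $n\nu_k\times n\kappa$ and strictly lower block-triangular with $\nu_k\times\kappa$ blocks. Then $G^TC$ and $CG^T$ are nilpotent, so we can define
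$$
F=(I-CG^T)^{-1},\qquad N_k=\text{the diagonal block of }F^TF\text{ belonging to User }k. \tag{1}
$$
Each $N_k$ is positive definite.

We use Fano's inequality, data processing, the maximum-entropy property of the Gaussian distribution, and the entropy power inequality in Lieb's linear form [17], [18]. The latter states that, for independent random vectors $A,B$ in $\mathbb R^d$ with finite second moments and differential entropies, and for $\lambda\in[0,1]$,
$$
h\big(\sqrt\lambda\,A+\sqrt{1-\lambda}\,B\big)\ \ge\ \lambda h(A)+(1-\lambda)h(B). \tag{2}
$$

## III. MIMO Gaussian BC with Feedback

### A. Setup

At time $t$, Receiver $k$ observes $Y_{k,t}=H_kX_t+Z_{k,t}$. All noise vectors are independent and standard Gaussian, and the transmitter sees all past outputs. Receiver $k$ decodes a message $M_k$ that is uniform over $\lfloor e^{nR_k}\rfloor$ values. The messages are independent of each other and of the noise.

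Stacking the signals of a block gives $Y=GX+Z$, where $Y$ consists of the output sequences $Y_1,\dots,Y_K$. The power constraint is $\mathbb E\|X\|^2\le nP$.

### B. Linear-feedback schemes for the BC

In a linear-feedback code, each input is an arbitrary function of the messages plus a linear function of the past outputs. The decoders are arbitrary. Let $\mathcal C_{\rm BC}(P)$ be the closure of the set of rate vectors $R=(R_1,\dots,R_K)$ that such codes achieve with vanishing error probability.

We label the channel uses of the BC **backwards**, as $n,n-1,\dots,1$. This leaves $G$ unchanged, and an input may now depend precisely on the outputs with larger labels. The linear-feedback encoders are therefore exactly
$$
X=W+C^TY,
$$
where $W$ is a function of the messages and $C$ is a feedback matrix. Solving the loop gives $Y=F^T(GW+Z)$. With $U=(I+C^TF^TG)W$, which is again a function of the messages,
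$$
X=U+(FC)^TZ,\qquad Y=GU+F^TZ. \tag{3}
$$
Thus Receiver $k$ sees $G_kU$ in Gaussian noise of covariance $N_k$, and $\mathbb E\|X\|^2=\mathbb E\|U\|^2+\|FC\|^2$.

## IV. MIMO Gaussian MAC with Feedback

### A. Setup

The dual MAC has the output $Y_t=\sum_kH_k^TX_{k,t}+Z_t$, with independent standard Gaussian noise vectors. Transmitter $k$ knows $M_k$ and the past outputs, and the receiver decodes all messages. In stacked form, $Y=G^TX+Z$, where $X$ consists of the input sequences $X_1,\dots,X_K$. The total power constraint is $\mathbb E\|X\|^2\le nP$.

### B. Linear-feedback schemes for the MAC

Here we label time forwards. The linear-feedback encoders are
$$
X=W+CY,
$$
where $C$ is a feedback matrix and the part $W_k$ of $W$ is an arbitrary function of $M_k$. The region $\mathcal C_{\rm MAC}(P)$ is defined as for the BC. Solving the loop gives
$$
X=FW+FCZ,\qquad (I-G^TC)Y=G^TW+Z. \tag{4}
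$$
Since $I-G^TC$ is invertible, observing $Y$ is equivalent to observing $G^TW+Z$.

## V. Main Results

### A. MAC-BC duality with linear feedback

**Theorem 1** ([1, Theorems 1 and 3]). *For every number of users $K$, all real channel matrices $H_1,\dots,H_K$, and every $P>0$,*
$$
\mathcal C_{\rm BC}(P)=\mathcal C_{\rm MAC}(P).
$$

*Proof.* This follows from Propositions 1 and 2 below by convexity; see Section VII-C. ∎

### B. A common class of schemes for MAC and BC

A *Gaussian scheme* of length $n$ is a MAC input of the form
$$
X=L\theta+CY,\qquad L=\operatorname{diag}(L_1,\dots,L_K),
$$
as in the single-user analysis of [19]. Here $C$ is a feedback matrix, and $\theta=(\theta_1,\dots,\theta_K)$ is standard Gaussian and independent of the noise. The vector $\theta_k$ belongs to User $k$ and may have any dimension. Put
$$
Q_k=L_kL_k^T,\qquad \Phi_k=I+\sum_{j\ge k}G_j^TQ_jG_j,\qquad \Phi_{K+1}=I.
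$$
We define the *power* $P$ and the *rates* $R_k$ of the scheme as follows, and evaluate them by (4):
$$
nP=\mathbb E\|X\|^2=\|FL\|^2+\|FC\|^2=\sum_k\operatorname{tr}(N_kQ_k)+\|FC\|^2, \tag{5}
$$
$$
nR_k=I(\theta_k;Y\mid\theta_{<k})=\tfrac12\log\frac{\det\Phi_k}{\det\Phi_{k+1}}. \tag{6}
$$

Given weights $\mu\in[0,\infty)^K$, number the users so that $\mu_1\le\dots\le\mu_K$. Let $\Gamma(\mu)\in[0,\infty]$ be the supremum of $2\mu\cdot R-P$ over the Gaussian schemes of all lengths.

**Proposition 1.** *If $R$ lies in $\mathcal C_{\rm MAC}(P)$ or in $\mathcal C_{\rm BC}(P)$, then*
$$
2\mu\cdot R-P\le\Gamma(\mu)\qquad\text{for all }\mu\in[0,\infty)^K. \tag{7}
$$

*Proof.* See Section VII-A. ∎

**Proposition 2.** *If a Gaussian scheme has power $P$ and rates $R$, under any numbering of the users, then $R$ lies in both $\mathcal C_{\rm MAC}(P')$ and $\mathcal C_{\rm BC}(P')$ for every $P'>P$.*

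*Proof.* See Section VII-B. ∎

## VI. Extension: Partial Feedback

The codes behind Proposition 2 use every feedback link. If some links are missing, standard outer codes can take their place.

**Theorem 2** (cf. [1, Theorem 2]). *Theorem 1 remains true if only a subset of the users, the same on both channels, has feedback links.*

*Proof.* See Section VII-D, which is not needed for Theorem 1. ∎

## VII. Proofs

### A. Proof of Proposition 1

The claim is trivial for $\mu=0$, so let $\mu_K>0$. Put $\mu_0=0$ and $\delta_k=\mu_k-\mu_{k-1}\ge0$.

It suffices to treat an achievable $R$. Take a sequence of codes that achieves it. For the code of length $n$, with feedback matrix $C$, define
$$
f(Q)=\sum_k\delta_k\log\det\Phi_k-\sum_k\operatorname{tr}(N_kQ_k),\qquad Q_1,\dots,Q_K\succeq0 .
$$
By (5), (6), and summation by parts, every $Q$ satisfies $f(Q)-\|FC\|^2\le n\Gamma(\mu)$. It is therefore enough to find a $Q$ with
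$$
2n\,\mu\cdot R-\mathbb E\|X\|^2\le f(Q)-\|FC\|^2+o(n). \tag{8}
$$

*1) The MAC.* Take $Q_k=\operatorname{Cov}(W_k)$. The $W_k$ are independent, so (4) gives $\mathbb E\|X\|^2\ge\sum_k\operatorname{tr}(N_kQ_k)+\|FC\|^2$. Fano's inequality and the maximum-entropy property give
$$
n\sum_{j\ge k}R_j\le I(M_{\ge k};Y\mid M_{<k})+o(n)\le\tfrac12\log\det\Phi_k+o(n).
$$
Multiplying by $2\delta_k$ and summing over $k$ proves (8).

*2) The BC.* Let $Q$ maximize $f$. A maximizer exists because $N_k\succ0$ and the first sum in $f$ grows only logarithmically. Put $d=n\kappa$ and $T_k=\sum_{j\le k}\delta_j\Phi_j^{-1}$.

The gradient of $f$ with respect to $Q_k$ is $G_kT_kG_k^T-N_k$, and adding a positive semidefinite matrix to $Q_k$ cannot increase $f$. Also, the derivative of $t\mapsto f(tQ)$ vanishes at $t=1$. These two facts read
$$
G_kT_kG_k^T\preceq N_k,\qquad \mu_Kd-\operatorname{tr}T_K=\sum_k\operatorname{tr}(N_kQ_k). \tag{9}
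$$

Let $\xi_j\sim\mathcal N(0,\Phi_j^{-1})$ be independent of each other and of the messages. For each $k$ with $\mu_k>0$, define
$$
\tilde Y_k=\frac1{\sqrt{\mu_k}}\Big(U+\sum_{j\le k}\sqrt{\delta_j}\,\xi_j\Big),\qquad a_k=\mu_k\,h(\tilde Y_k\mid M_{>k}).
$$
If $\mu_k=0$, put $a_k=0$.

Let $\mu_k>0$. The vector $\sqrt{\mu_k}\,G_k\tilde Y_k$ is $G_kU$ plus Gaussian noise of covariance $G_kT_kG_k^T\preceq N_k$. By (3), adding independent Gaussian noise to it simulates $Y_k$. Since the messages are independent,
$$
I(M_k;Y_k)\le I(M_k;\tilde Y_k)\le h(\tilde Y_k\mid M_{>k})-h(\tilde Y_k\mid M_{\ge k}). \tag{10}
$$
Moreover,
$$
\mu_k\,h(\tilde Y_k\mid M_{\ge k})\ge a_{k-1}+\delta_kh(\xi_k). \tag{11}
$$
If $\mu_{k-1}>0$, this is (2) applied, for each value of $M_{\ge k}$, to
$$
\tilde Y_k=\sqrt{\mu_{k-1}/\mu_k}\;\tilde Y_{k-1}+\sqrt{\delta_k/\mu_k}\;\xi_k .
$$
If $\mu_{k-1}=0$, it follows by conditioning on $U$.

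Together, (10) and (11) give $\mu_kI(M_k;Y_k)\le a_k-a_{k-1}-\delta_kh(\xi_k)$. This also holds trivially when $\mu_k=0$. The sum telescopes:
$$
\sum_k\mu_kI(M_k;Y_k)\le\mu_Kh(\tilde Y_K)-\sum_k\delta_kh(\xi_k).
$$
Comparison with the standard Gaussian density gives $2h(\tilde Y_K)\le d\log2\pi+\mathbb E\|\tilde Y_K\|^2$. Also, $2h(\xi_k)=d\log(2\pi e)-\log\det\Phi_k$. Hence, by (9),
$$
2\sum_k\mu_kI(M_k;Y_k)\le\mathbb E\|U\|^2+\operatorname{tr}T_K-\mu_Kd+\sum_k\delta_k\log\det\Phi_k=\mathbb E\|U\|^2+f(Q).
$$
Now (8) follows from Fano's inequality and $\mathbb E\|U\|^2=\mathbb E\|X\|^2-\|FC\|^2$. ∎

### B. Proof of Proposition 2

We first move the information of each user into few dimensions. For a Gaussian scheme, let
$$
J_k=I\big(\theta_k;Y\mid(\theta_j)_{j\ne k}\big)=\tfrac12\log\det(I+G_k^TQ_kG_k).
$$

**Lemma 1.** *Fix a Gaussian scheme of length $n_0$, power $P$, and rates $R$. For every integer $m\ge2$ there is a Gaussian scheme of length $n=n_0m^K$ and power $P$ such that, as $m\to\infty$,*
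$$
\dim\theta=O(n/m)\qquad\text{and}\qquad J_k\ge nR_k-o(n)\quad\text{for all }k.
$$

*Proof.* We make two observations about an arbitrary Gaussian scheme of length $n$ and power $P$.

*(a) Users of small dimension hardly interfere.* If $\theta_{<k}$ has dimension $s$, then
$$
I(\theta_k;Y\mid\theta_{<k})-I(\theta_k;Y)\le\tfrac s2\log(1+\gamma^2nP). \tag{12}
$$
To see this, let $\Pi=\operatorname{Cov}(\theta_{<k}\mid Y)\preceq I$, and let $B$ consist of the columns of $G^TL$ that multiply $\theta_{<k}$. By (4), $\operatorname{Cov}(\theta_{<k}\mid Y,\theta_{\ge k})=(I+B^TB)^{-1}$. The left side of (12) equals
$$
I(\theta_{<k};\theta_k\mid Y)\le I(\theta_{<k};\theta_{\ge k}\mid Y)=\tfrac12\log\det\big(\Pi+\Pi^{1/2}B^TB\,\Pi^{1/2}\big).
$$
Each of the $s$ eigenvalues of the last matrix is at most $1+\operatorname{tr}(B\Pi B^T)$. Since $L$ is block-diagonal and $L\theta=X-CY$,
$$
\operatorname{tr}(B\Pi B^T)\le\gamma^2\operatorname{tr}\operatorname{Cov}(L\theta\mid Y)=\gamma^2\operatorname{tr}\operatorname{Cov}(X\mid Y)\le\gamma^2nP .
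$$
This proves (12).

*(b) A user can reuse its vector.* Fix $k$. Write $\mathbb E[\theta_k\mid Y]=DY$ and $\Lambda=\operatorname{Cov}(\theta_k\mid Y)^{-1/2}$, so that $\log\det\Lambda=I(\theta_k;Y)$.

Run the scheme $m$ times, with outputs $Y'=(Y^{(1)},\dots,Y^{(m)})$. The users $j\ne k$ draw fresh vectors in each run. In run $b$, User $k$ uses the vector $e_b$, where
$$
e_1=\theta_k,\qquad e_{b+1}=\Lambda\big(e_b-DY^{(b)}\big).
$$
By induction, $e_b$ is standard Gaussian and independent of the fresh vectors and the noise of run $b$. So every run is distributed like the original scheme.

Furthermore, $e_b$ equals $\Lambda^{b-1}\theta_k$ plus a linear function of the outputs of earlier runs. The $m$ runs therefore form a Gaussian scheme of length $mn$ and power $P$. In it, $\theta_k$ keeps its dimension, and $Q_j$ becomes $I_m\otimes Q_j$ for $j\ne k$. Finally,
$$
h(\theta_k\mid Y')+m\log\det\Lambda=h(e_{m+1}\mid Y')\le h(e_{m+1})=h(\theta_k),
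$$
so the new scheme satisfies
$$
J_k\ge I(\theta_k;Y')\ge m\,I(\theta_k;Y). \tag{13}
$$

Now start from the given scheme and apply (b) for $k=1,\dots,K$ in turn. Just before step $k$, the length is $n'=n_0m^{k-1}$ and $\dim\theta_{<k}=O(n'/m)$. The matrices $Q_j$ with $j\ge k$ have only been repeated, so (6) gives $I(\theta_k;Y\mid\theta_{<k})=n'R_k$.

By (12) and (13), after step $k$ the ratio of $J_k$ to the length is at least $R_k-O\big(\frac{\log m}{m}\big)$. The later steps only repeat $Q_k$, so they preserve this ratio. In the end, every dimension has been multiplied by $m^{K-1}$ and the length by $m^K$. ∎

We now turn the scheme of Lemma 1 into a code for each channel. Replacing each $L_k$ by another factor of $Q_k$, we may assume that $L=VS$. Here $V$ is block-diagonal with orthonormal columns, $S=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ has positive entries, and $r=O(n/m)$.

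*1) Message points.* Instead of drawing $\theta$ at random, let $\theta^{i}$, its $i$-th coordinate, range over the multiples of $n/\sigma_i$ in $[0,1/n]$. There are $q_i\ge\max(1,\sigma_i/n^2)$ such values. The message $M_k$ selects the coordinates of $\theta_k$. Summing over these coordinates,
$$
J_k\le\tfrac12\sum_i\log(1+\gamma^2\sigma_i^2)\le\sum_i\log q_i+\tfrac r2\log(1+\gamma^2n^4).
$$
The last term is $o(n)$, so User $k$ has at least $e^{nR_k-o(n)}$ message points.

The entries of $S\theta$ are multiples of $n$, and $\|\theta\|^2\le r/n^2\to0$. Let $m$ be so large that $r\le n^2$. The following bounds hold for every fixed message point $\theta$.

*2) The MAC.* Send $X=L\theta+CY$. By (4) and (5), $\mathbb E\|X\|^2=\|FL\theta\|^2+\|FC\|^2\le nP$. The receiver computes
$$
-V^TCY=S\theta-V^TX,
$$
which estimates $S\theta$ with mean squared error at most $nP$.

*3) The BC.* Send $X=C^T(Y-V\theta)$. Substituting this into $Y=GX+Z$ gives $Y-V\theta=F^T(Z-V\theta)$. Hence
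$$
X=(FC)^T(Z-V\theta),\qquad L^TY=S\theta+(FL)^T(Z-V\theta).
$$
By (5), the energy $\mathbb E\|X\|^2$ and the mean squared error $\mathbb E\|L^TY-S\theta\|^2$ are both at most $(1+\|\theta\|^2)nP$. Since $L$ is block-diagonal, Receiver $k$ can compute its own part $L_k^TY_k$ of this estimate.

*4) Decoding.* On both channels, round each entry of the estimate to the nearest multiple of $n$. This recovers all messages unless the estimation error has norm at least $n/2$. By Markov's inequality, that has probability at most $8P/n\to0$.

For large $m$ the power is at most $P'$. Blocklengths between $n_0m^K$ and $n_0(m+1)^K$ are filled with silence, at a vanishing loss of rate. Hence $R$ lies in both regions. ∎

### C. Proof of Theorem 1

Let $\mathcal C$ denote either $\mathcal C_{\rm BC}$ or $\mathcal C_{\rm MAC}$. We show that $\mathcal C(P)$ is the set of all $R\ge0$ that satisfy (7). This set is the same for both channels, and Proposition 1 gives one inclusion.

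For the other, let $R\ge0$ lie outside $\mathcal C(P)$. By time-sharing, the set
$$
\mathcal A=\{(R',P'):\ P'>0,\ R'\in\mathcal C(P')\}
$$
is convex. If $(R',P')\in\mathcal A$, then staying silent for part of the time shows that $\min(1,P/P')R'\in\mathcal C(P)$. As $\mathcal C(P)$ is closed, $(R,P)$ lies outside the closure of $\mathcal A$. So there are $\mu$ and $\lambda$ with
$$
2\mu\cdot R-\lambda P>\sup_{\mathcal A}\,(2\mu\cdot R'-\lambda P').
$$

Any rate in $\mathcal A$ can be lowered to zero, so we may replace $\mu$ by its positive part. The power can be raised without bound, so $\lambda\ge0$. After increasing $\lambda$ slightly and rescaling, we have $\lambda=1$. By Proposition 2, the right side is then at least $\Gamma(\mu)$, and so $R$ violates (7). ∎

### D. Proof of Theorem 2

On both channels, a missing link for User $k$ means exactly that $C_k=0$. Define $\Gamma$ using only such feedback matrices. Section VII-A applies unchanged, since it never alters $C$.

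For Section VII-C, it suffices to achieve the power (5) and the rates (6) on both channels, for each such $C$ and a maximizer $Q$ of $f$. We apply $C$ on consecutive blocks of length $n$ and treat each block as one use of a memoryless channel.

*1) The MAC.* On the channel $G^TW+Z$, the Gaussian MAC coding theorem [20, Ch. 9] achieves the rates $\frac12\log(\det\Phi_k/\det\Phi_{k+1})$ with average costs $\mathbb E[W_k^TN_kW_k]\le\operatorname{tr}(N_kQ_k)$. Subtract from each codebook its mean, which the receiver can compensate for. This does not increase the costs, and it removes the cross terms from $\mathbb E\|FW\|^2$. So the power is at most that in (5).

*2) The BC.* The vector $U$ in (3) can be chosen freely, because $I+C^TF^TG=(I-C^TG)^{-1}$ is invertible. For any $0=\Sigma_0\preceq\dots\preceq\Sigma_K$, dirty-paper coding [6], [20, Ch. 9] achieves the rates
$$
\tfrac12\log\frac{\det(N_k+G_k\Sigma_kG_k^T)}{\det(N_k+G_k\Sigma_{k-1}G_k^T)}
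$$
with $\mathbb E\|U\|^2\le\operatorname{tr}\Sigma_K$ per block on average.

Take $\Sigma_k=\mu_k\Phi_{k+1}^{-1}-T_k$. Then $\Sigma_{k-1}=\mu_k\Phi_k^{-1}-T_k$, and the increments are those of the inverse-difference transform of [11]:
$$
\Sigma_k-\Sigma_{k-1}=\mu_k(\Phi_{k+1}^{-1}-\Phi_k^{-1})=\mu_k\Phi_{k+1}^{-1}G_k^TQ_kG_k\Phi_k^{-1}\succeq0.
$$
By (9), $\operatorname{tr}\Sigma_K=\sum_k\operatorname{tr}(N_kQ_k)$, which gives the power (5).

Complementary slackness at the maximizer gives $Q_k(N_k-G_kT_kG_k^T)=0$. Thus $Q_k(N_k+G_k\Sigma_{k-1}G_k^T)=\mu_kQ_kG_k\Phi_k^{-1}G_k^T$, and
$$
N_k+G_k\Sigma_kG_k^T=\big(I+G_k\Phi_{k+1}^{-1}G_k^TQ_k\big)\big(N_k+G_k\Sigma_{k-1}G_k^T\big).
$$
The first factor has determinant $\det\Phi_k/\det\Phi_{k+1}$, which gives the rates (6). ∎
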